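# A Short Proof of Robust Constraint Satisfaction for Linear Reduced Order Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced order model predictive control (ROMPC) plans with a small model of a large system and tightens the constraints to absorb the resulting error. For linear discrete-time systems with output feedback and bounded disturbances, Lorenzetti and Pavone gave tightening margins that can be computed offline. They proved that these margins keep the full order system within its constraints, given stable error dynamics, an admissible nominal trajectory, a bound on the initial error, and an initially and recursively feasible planning problem. We give a shorter proof of their theorem, with the same constants and no added hypothesis. It rests on the increments of one scalar sequence, which telescope to both terms of the margin. The proof also allows any norm in which the error decays geometrically, and it reduces the part of the margin due to the initial error.

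## I. Introduction

Discretized models of heat transfer, fluids and flexible structures often have too many states for online optimization. A predictive controller for such a system can plan with a reduced order model (ROM), but its constraints must hold for the full order model (FOM). The planned trajectory must therefore keep a margin from each constraint, large enough to cover model reduction error, estimation error and disturbances.

In this work we revisit the margins of Lorenzetti and Pavone [1] and simplify the proof that they suffice.

*Related Work:* Tightening constraints around a nominal trajectory is standard in robust output feedback MPC [2], as is bounding a linear error system one constraint direction at a time [3]. For reduced order models, Löhning et al. [4] propagate a scalar error bound inside the planning problem, while [5] and [6] compute offline bounds from linear programs that contain the FOM.

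The closest work is [1], which treats recent inputs to the error system by a linear program containing only the ROM, and older inputs by a weighted norm. The controller, margins and theorem below are taken from that paper. Its journal extension [7] adds gain synthesis and larger examples. More recent schemes use trajectory-dependent bounds for linear [8] and nonlinear [9] systems, and their theorems concern different margins. We know of no earlier proof of [1, Theorem 1] simpler than the original.

*Statement of Contributions:* We prove [1, Theorem 1] under its original hypotheses, which are Assumptions 1–4 below together with initial and recursive feasibility. One scalar relation, (16), replaces the expansion of the error into a convolution, its decomposition into two vectors, and the norm estimate of the older vector. No lemma of [1] is invoked. Under the same hypotheses, the proof gives a margin that is never larger than the original and is exact in a scalar example. For diagonalizable error dynamics, it also shows that the geometric program used in [1] to select a norm can be omitted.

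*Organization:* Sections II and III describe the controller and the tightened constraints. Section IV defines the margins and proves the theorem. Section V treats the choice of parameters, Section VI compares the two proofs, and Section VII gives the example.

## II. Problem Formulation

We first recall the setting of [1].

### A. Full Order Model

The plant is

$$
x^f_{k+1}=A^fx^f_k+B^fu_k+B^f_ww_k,\qquad y_k=C^fx^f_k+v_k,\qquad z_k=H^fx^f_k, \tag{1}
$$

with state $x^f\in\mathbb R^{n^f}$, input $u$, measurement $y$ and performance output $z$. The disturbances $w_k$ and $v_k$ take values in polyhedra $\mathcal W$ and $\mathcal V$. The constraints are

$$
z_k\in\mathcal Z:=\{z\mid H_zz\le b_z\},\qquad u_k\in\mathcal U:=\{u\mid H_uu\le b_u\}. \tag{2}
$$

**Assumption 1.** Each of the polyhedra $\mathcal Z,\mathcal U,\mathcal W,\mathcal V$ is bounded.

### B. Reduced Order Model

Given $V,W\in\mathbb R^{n^f\times n}$ with $W^TV$ invertible, the ROM is

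$$
\bar x_{k+1}=A\bar x_k+B\bar u_k,\qquad \bar z_k=H\bar x_k, \tag{3}
$$

where $[A\ \ B]:=(W^TV)^{-1}W^T[A^fV\ \ B^f]$ and $H:=H^fV$. We also set $C:=C^fV$.

**Assumption 2.** The ROM is controllable, and it is observable through each of $C$ and $H$.

### C. Reduced Order Model Predictive Control

A simulated copy of (3) is coupled to the plant through the estimator and control law

$$
\hat x_{k+1}=A\hat x_k+Bu_k+L(y_k-C\hat x_k),\qquad u_k=\bar u_k+K(\hat x_k-\bar x_k). \tag{4}
$$

From time $k_0$ onward, $\bar u_k$ is the first input of a solution of the optimal control problem (OCP)

$$
\begin{aligned}
\min\quad&\|\bar x_{k+N|k}\|_P^2+\sum_{i=k}^{k+N-1}\big(\|\bar x_{i|k}\|_Q^2+\|\bar u_{i|k}\|_R^2\big)\\
\text{s.t.}\quad&\bar x_{i+1|k}=A\bar x_{i|k}+B\bar u_{i|k},\quad H\bar x_{i|k}\in\bar{\mathcal Z},\quad \bar u_{i|k}\in\bar{\mathcal U}\quad(k\le i<k+N),\\
&\bar x_{k|k}=\bar x_k,\quad \bar x_{k+N|k}\in\bar{\mathcal X}_f .
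\end{aligned} \tag{5}
$$

Here $N\ge1$, the weights are positive definite, and $\bar{\mathcal Z},\bar{\mathcal U}$ are defined in Section III. As in [1], we assume throughout that the terminal ingredients make (5) recursively feasible: feasibility at time $k$ implies feasibility at time $k+1$.

Before $k_0$, a startup controller chooses $u_k$, and $\bar u_k$ is determined by the second equation of (4). Thus (1), (3) and (4) also hold during startup.

## III. Robust Constraint Satisfaction

Let $e:=x^f-V\bar x$, $d:=\hat x-\bar x$ and $\epsilon:=[e^T,d^T]^T$. Since $z=\bar z+H^fe$ and $u=\bar u+Kd$,

$$
\begin{bmatrix}H_zz\\H_uu\end{bmatrix}=\begin{bmatrix}H_z\bar z\\H_u\bar u\end{bmatrix}+E\epsilon,\qquad E:=\begin{bmatrix}H_zH^f&0\\0&H_uK\end{bmatrix}. \tag{6}
$$

Each row $\theta^T$ of $E$ will be assigned a margin $\Delta(\theta)$. Stacking these margins in the order of the rows gives vectors $\Delta_z$ and $\Delta_u$, and the tightened sets are

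$$
\bar{\mathcal Z}:=\{\bar z\mid H_z\bar z\le b_z-\Delta_z\},\qquad \bar{\mathcal U}:=\{\bar u\mid H_u\bar u\le b_u-\Delta_u\}. \tag{7}
$$

## IV. Error Bounds

This section records the error dynamics, defines the margins of [1], and proves that they suffice.

### A. Error Dynamics

Substituting $x^f=V\bar x+e$, $\hat x=\bar x+d$ and $u=\bar u+Kd$ into (1) and (4), and using (3), gives

$$
\epsilon_{k+1}=A_\epsilon\epsilon_k+s_k,\qquad s_k:=B_\epsilon r_k+G_\epsilon\omega_k, \tag{8}
$$

where $r:=[\bar x^T,\bar u^T]^T$, $\omega:=[w^T,v^T]^T$ and

$$
A_\epsilon=\begin{bmatrix}A^f&B^fK\\LC^f&A+BK-LC\end{bmatrix},\quad
B_\epsilon=\begin{bmatrix}A^fV-VA&B^f-VB\\0&0\end{bmatrix},\quad
G_\epsilon=\begin{bmatrix}B^f_w&0\\0&L\end{bmatrix}.
$$

**Assumption 3.** The spectral radius of $A_\epsilon$ is less than one.

Fix a positive definite matrix $G$ and write $\|\xi\|_G:=\|G^{1/2}\xi\|_2$. Fix also an integer horizon $\tau\ge0$, with the scheme initialized no later than $\underline k:=k_0-2\tau$. Call a trajectory of (3) *admissible* if all its inputs lie in $\mathcal U$ and all its outputs $H\bar x_i$ lie in $\mathcal Z$.

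**Assumption 4.** The simulated ROM trajectory is admissible from time $\underline k$ onward, and $\|\epsilon_{\underline k}\|_G\le\eta$ for a known $\eta$.

### B. Preliminary Computations

The margins are built from four ingredients.

*1) Decay:* The constants $M\ge1$ and $\gamma\in[0,1)$ are any pair for which the induced norm satisfies

$$
\|A_\epsilon^i\|_G\le M\gamma^i\qquad(i\ge0). \tag{9}
$$

*2) State box:* For a fixed $\bar i\ge n-1$, let $\bar{\mathcal X}$ be the smallest closed coordinate box containing the initial state of every admissible trajectory $\bar x_0,\dots,\bar x_{\bar i}$. Its faces are given by the linear programs [1, (11)].

*3) Input bounds:* Set

$$
C_r:=\max_{r\in\bar{\mathcal X}\times\mathcal U}\|B_\epsilon r\|_G,\qquad C_\omega:=\max_{\omega\in\mathcal W\times\mathcal V}\|G_\epsilon\omega\|_G,\qquad c:=\frac{C_r+C_\omega}{1-\gamma}. \tag{10}
$$

*4) Linear program:* Set

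$$
\begin{aligned}
\Delta^{(2)}(\theta):=\max_{\bar x,\bar u,\omega}\quad&\sum_{i=0}^{\tau-1}\theta^TA_\epsilon^{i}\big(B_\epsilon r_{\tau-i-1}+G_\epsilon\omega_{\tau-i-1}\big)\\
\text{s.t.}\quad&\bar x_{j+1}=A\bar x_j+B\bar u_j,\quad r_j\in\bar{\mathcal X}\times\mathcal U,\quad H\bar x_j\in\mathcal Z\quad(-\tau\le j<\tau),\\
&\omega_j\in\mathcal W\times\mathcal V\quad(0\le j<\tau).
\end{aligned} \tag{11}
$$

Assumptions 1–3 are needed only to ensure that these quantities exist.

**Proposition 1.** *Under Assumptions 1–4, a pair satisfying (9) exists and the maxima in (10) and (11) are finite.*

*Proof.* For $\gamma$ strictly between the spectral radius of $A_\epsilon$ and one, the powers of $A_\epsilon/\gamma$ are bounded, which gives (9). By observability, the linear map from a ROM trajectory on $[0,\bar i]$ to its inputs and outputs is injective. Admissible inputs and outputs are bounded, so $\bar{\mathcal X}$ is bounded. The feasible sets in (10) and (11) are therefore compact, and the run in Assumption 4 supplies a point of each. ∎

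### C. Error Bounds

The margin defined in [1, (13), (16), (17)] is

$$
\Delta(\theta):=\kappa\,(\gamma^{2\tau}\eta+\gamma^\tau c)+\Delta^{(2)}(\theta), \tag{12}
$$

where

$$
\kappa=\kappa(\theta):=M\|\theta^TG^{-1/2}\|_2. \tag{13}
$$

**Theorem 1** (Robust Constraint Satisfaction [1]). *Let Assumptions 1–4 hold and let the constraints be tightened by (12). If the recursively feasible OCP (5) is feasible at time $k_0$, then $z_k\in\mathcal Z$ and $u_k\in\mathcal U$ for all $k\ge k_0$ and all disturbances with values in $\mathcal W\times\mathcal V$.*

*Proof.* Fix $k\ge k_0$ and a row $\theta^T$ of $E$. By the Cauchy–Schwarz inequality and (9),

$$
\theta^TA_\epsilon^i\xi\le\kappa\gamma^i\|\xi\|_G\qquad\text{for all }\xi\text{ and all }i\ge0. \tag{14}
$$

By Assumption 4, every $\bar x_j$ with $j\ge\underline k$ begins an admissible trajectory. Hence

$$
r_j\in\bar{\mathcal X}\times\mathcal U,\qquad \|s_j\|_G\le C_r+C_\omega=(1-\gamma)c\qquad(j\ge\underline k). \tag{15}
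$$

Let $t:=k-\underline k\ge2\tau$, and define $\phi_i:=\theta^TA_\epsilon^i\epsilon_{k-i}$ for $0\le i\le t$. This is the value that $\theta^T\epsilon_k$ would take if the last $i$ inputs to (8) were zero. By (8), (14) and (15),

$$
\phi_i-\phi_{i+1}=\theta^TA_\epsilon^is_{k-i-1}\le\kappa c\,(\gamma^i-\gamma^{i+1})\qquad(0\le i<t). \tag{16}
$$

The inequality in (16) says that $\phi_i-\kappa c\gamma^i$ is nondecreasing. Applying (14) to $\xi=\epsilon_{\underline k}$, we get

$$
\phi_\tau-\kappa c\gamma^\tau\le\phi_t-\kappa c\gamma^t\le\kappa\gamma^t(\eta-c)\le\kappa\gamma^{2\tau}\eta. \tag{17}
$$

The equality in (16) says that $\phi_0-\phi_\tau$ is the objective of (11) evaluated on the actual run, with time $k-\tau$ relabeled as $0$. This run is feasible for (11) by Assumption 4 and (15), because $k-2\tau\ge\underline k$. Hence

$$
\phi_0-\phi_\tau\le\Delta^{(2)}(\theta). \tag{18}
$$

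Adding (17) and (18) gives $\theta^T\epsilon_k=\phi_0\le\Delta(\theta)$. Recursive feasibility gives $\bar z_k\in\bar{\mathcal Z}$ and $\bar u_k\in\bar{\mathcal U}$, so (2) follows row by row from (6) and (7). ∎

## V. Choosing the Parameters

The proof uses (9) only through (14), and only the last inequality of (17) discards the term $-c$. This gives a more general statement.

**Corollary 1.** *Let $|\cdot|$ be any norm, used in place of $\|\cdot\|_G$ in Assumption 4, (10) and (14). Suppose that Assumption 4 holds, that the maxima in (10) and (11) are finite, and that (14) holds for each row of $E$ with some $\kappa(\theta)\ge0$ and a common $\gamma\in[0,1)$. Tighten the constraints by*

$$
\Delta_\star(\theta):=\kappa(\theta)\big(\gamma^{2\tau}\max\{\eta-c,0\}+\gamma^\tau c\big)+\Delta^{(2)}(\theta). \tag{19}
$$

*If the resulting OCP is recursively feasible and feasible at $k_0$, then (2) holds for all $k\ge k_0$.*

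*Proof.* Repeat the proof of Theorem 1, ending (17) with $\kappa\gamma^{2\tau}\max\{\eta-c,0\}$. ∎

In particular, an initial error bound $\eta\le c$ adds nothing to the margin.

Suppose now that $A_\epsilon=TDT^{-1}$ with $D$ diagonal and spectral radius $\gamma<1$. In this case [1, Section V-B] takes $M=\|G^{1/2}T\|_2\,\beta$, where $\beta:=\|T^{-1}G^{-1/2}\|_2$, and selects $G$ by a geometric program. One can instead use the classical eigenvector norm and set

$$
|\xi|:=\|T^{-1}\xi\|_2,\qquad \kappa(\theta):=\|\theta^TT\|_2 .
$$

These satisfy (14) because $\|D^i\|_2=\gamma^i$. For any $G$ we have $|\xi|\le\beta\|\xi\|_G$. Thus $\beta\eta$ is a valid initial error bound in the new norm, and the new value of $c$ is at most $\beta$ times the old one. Moreover,

$$
\beta\,\|\theta^TT\|_2\le\beta\,\|\theta^TG^{-1/2}\|_2\|G^{1/2}T\|_2=M\|\theta^TG^{-1/2}\|_2 .
$$

The resulting margins are therefore no larger than those given by any $G$ with this formula for $M$ and the same $T$, so no search over $G$ is needed.

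## VI. Discussion

The proof of the theorem in [1] occupies most of Section IV of that paper. After two preparatory propositions, it expands $\epsilon_k$ as a convolution over its whole history and separates this into two vectors. It bounds the norm of the older vector by an initial term and two sums, majorizes the sums by a geometric series, and converts the result into a bound along $\theta$. The recent vector is bounded by the linear program.

Here the direction $\theta$ is fixed first, so the error is followed as a scalar. No norm of the accumulated error is estimated. Relation (16) supplies both parts of the margin: its equality produces the objective of the linear program, and its inequality reduces the older history to a comparison of two endpoints.

The original proof is already elementary, and the gain is one of economy. The cut at lag $\tau$, the use of the actual run as a feasible point, and the observability argument in Proposition 1 all come from [1]. Pairing a state with the adjoint sequence $(A_\epsilon^T)^i\theta$ and telescoping are classical devices, which underlie the convolution formula and the geometric sum. The constant $c$ is the equilibrium of $\rho_{j+1}=\gamma\rho_j+C_r+C_\omega$, a scalar bounding system of the kind used in [4]. Our step-by-step comparison is with [1]; we have not made one with the error analysis in [7].

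## VII. Example

We show that (19) cannot be reduced in general. Let $n^f=n=1$ and $A^f=\gamma\in(0,1)$, and take

$$
B^f=B^f_w=C^f=H^f=V=W=1,\qquad K=L=0,\qquad G=I.
$$

Let $\mathcal W=\mathcal U=[-1,1]$, $\mathcal V=\{0\}$, $\bar{\mathcal X}_f=\{0\}$, and $\mathcal Z=[-b,b]$ with $b>\eta+1/(1-\gamma)$. Then $A_\epsilon=\gamma I$, $M=1$, $C_r=0$ and $c=1/(1-\gamma)$.

The constraint $z\le b$ has $\theta^T=[1,\,0]$, $\kappa=1$ and $\Delta^{(2)}(\theta)=c(1-\gamma^\tau)$. The two margins are therefore

$$
\Delta(\theta)=c+\gamma^{2\tau}\eta,\qquad \Delta_\star(\theta)=c+\gamma^{2\tau}\max\{\eta-c,0\}.
$$

Start at time $\underline k$ with $x^f=\eta$ and $\hat x=\bar x=0$, use zero startup input, and let $w_k=1$ for all $k$. The nominal trajectory stays at zero, so all the hypotheses hold. The plant output is

$$
z_k=\theta^T\epsilon_k=c+\gamma^{k-\underline k}(\eta-c),
$$

whose supremum over $k\ge k_0$ is exactly $\Delta_\star(\theta)$.

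## VIII. Conclusion

We proved the robust constraint satisfaction theorem of [1], with its original hypotheses and constants, by telescoping one scalar sequence. The same proof reduces the margin for the initial error and applies to any norm for which (14) holds.

*Future Work:* The margins considered here are uniform over all admissible nominal trajectories. It would be useful to know whether the row-wise estimate (14) can also simplify the design of trajectory-dependent bounds such as those in [4] and [8].

## References

[1] J. Lorenzetti and M. Pavone, "Error bounds for reduced order model predictive control," arXiv:1911.12349, 2019.

[2] D. Q. Mayne, S. V. Raković, R. Findeisen, and F. Allgöwer, "Robust output feedback model predictive control of constrained linear systems," *Automatica*, vol. 42, no. 7, 2006.

[3] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Mathematical Problems in Engineering*, vol. 4, no. 4, pp. 317–367, 1998.

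[4] M. Löhning, M. Reble, J. Hasenauer, S. Yu, and F. Allgöwer, "Model predictive control using reduced order models: Guaranteed stability for constrained linear systems," *Journal of Process Control*, vol. 24, no. 11, 2014.

[5] M. Kögel and R. Findeisen, "Robust output feedback model predictive control using reduced order models," *IFAC-PapersOnLine*, vol. 48, no. 8, 2015.

[6] J. Lorenzetti, B. Landry, S. Singh, and M. Pavone, "Reduced order model predictive control for setpoint tracking," in *European Control Conference*, 2019. arXiv:1811.06590.

[7] J. Lorenzetti, A. McClellan, C. Farhat, and M. Pavone, "Linear reduced-order model predictive control," *IEEE Transactions on Automatic Control*, vol. 67, pp. 5980–5995, 2022. arXiv:2012.03384.

[8] J. Köhler, C. Scholz, and M. Zeilinger, "Robust reduced-order model predictive control using peak-to-peak analysis of filtered signals," arXiv:2511.03002, 2025.

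[9] L. Pabon, J. Köhler, R. Kasichainula, and M. Pavone, "Full-order safety for nonlinear reduced-order MPC," arXiv:2610.19250, 2026.
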